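# Attention Need Not Converge with Semantic Focus: A Dichotomy for Sparse Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-dependent sparse attention, such as top-$k$ attention, can train faster than full attention, and this has been attributed to better convergence guarantees for gradient descent. We determine which guarantees hold when the mask is allowed to change during training. We prove a dichotomy over essentially all rules that select $k\ge2$ keys from their scores. If the rule is input-agnostic, gradient descent reaches an approximately stationary point in polynomial time. If it is input-dependent, finding an approximately stationary point of backpropagation is PPAD-hard, already for one head with constant context length. Thus no optimizer has a general polynomial guarantee unless PPAD is tractable. The cause is a universality theorem: under any input-dependent rule, the training set can prescribe the loss landscape and the training dynamics independently of each other. For top-$k$ transformers of any depth, we then prove that stochastic gradient descent converges up to the *leakage* of the mask, independently of the context length and with no separation assumption. This floor is optimal up to a constant factor.

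## 1 Introduction

Sparse attention lets each query read only a few keys. The keys may be fixed in advance, as in banded attention, or chosen from the scores, as in top-$k$ attention (Gupta et al., 2021). Ram et al. (2025) call the second kind *semantic focus*. They observe that it often speeds up training, while fixed masks give no consistent gain. To explain this, they bound the Lipschitz constant of the loss through the *dispersion* of the selected scores and their *separation* from the rest. They then appeal to the convergence theory of stochastic gradient descent (SGD).

That theory requires the update to be a gradient. Backpropagation, however, holds the mask fixed while it differentiates, and the next forward pass recomputes the mask. A uniform positive separation hides the discrepancy, because on a connected parameter set it prevents the mask of any example from changing. What happens when a model learns *where* to attend is therefore left open.

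**Contributions.** We ask: *which sparse attention mechanisms have a convergence guarantee under backpropagation, and what quantity controls it?* Our findings are as follows.

- (§4) On two training examples, the accuracy of a top-$k$ head can cycle between 100% and 0% forever.
- (§5.1) Under *every* input-dependent mask, any loss landscape can be paired with any training dynamics, up to scale and an arbitrarily small error.
- (§5.2) Reaching stationarity takes polynomial time for input-agnostic masks and is PPAD-hard for *all* others. For top-$k$ attention, hardness persists with weight decay, no constraints and very small dispersion.
- (§5.3) SGD on deep top-$k$ transformers converges up to a floor given by the weight of the first discarded key, and this floor is sharp. It decreases as the dispersion *grows*.

**Outline.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 exhibits the mechanism, Section 5 states the theorems, and Section 6 concludes. Limitations and all proofs are in the appendix.

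## 2 Related Work

We discuss the theory of sparse attention, training through discrete selection, and the complexity of stationarity.

**Theory of sparse attention.** Besides Ram et al. (2025), recent work studies the generalization of sparse attention (Fan and Tan, 2026) and limits on what it can compute (Ding, 2026). Our subject is instead the vector field that training follows.

**Training through discrete selection.** The discontinuity of top-$k$ gating was noted by Shazeer et al. (2017). Tran Huu et al. (2026) study its geometry, and Xu et al. (2026) show that derivatives miss the jumps. Particular surrogate updates are known to misbehave, including temporal-difference learning (Baird, 1995) and straight-through estimators (Le and Ngo, 2026). The closest convergence result is due to Gong et al. (2026). They treat one randomized selection layer with a policy-gradient correction, and assume a positive score gap along the trajectory.

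In contrast, we classify all masks in a broad family and obtain hardness against all algorithms. Our positive result concerns unmodified backpropagation at any depth and assumes no gap.

**Complexity of stationarity.** Approximately stationary points take polynomially many steps to find for smooth losses (Ghadimi et al., 2016), and also for Lipschitz losses under the relaxed definition of Goldstein (1977) (Zhang et al., 2020). The hardness of gradient descent proved by Fearnley et al. (2023) needs exponentially small error. PPAD (Papadimitriou, 1994) is the class that captures Brouwer fixed points and Nash equilibria. At inverse-polynomial error, PPAD-hardness is known when there is an opponent (Daskalakis et al., 2021) or when the data react to the model (Anagnostides et al., 2026).

Here it arises with one model, one loss and a fixed training set. We reduce from Pure-Circuit (Deligkas et al., 2022), through a variant of the threshold games of Papadimitriou and Peng (2021). Our universality theorem is in the spirit of Smale (1976).

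## 3 Problem Setup

This section introduces the masks, the models and the notion of convergence.

**Notation.** Let $[n]=\{1,\dots,n\}$. We write $|\cdot|$ for the largest absolute entry of an array, $\|\cdot\|$ for the Euclidean norm of its entries, and $\|\cdot\|_1$ for the $\ell_1$ norm. Standard basis vectors are $e_i$, and $\Pi_\Omega$ is the Euclidean projection onto $\Omega$.

**Masked softmax.** Fix integers $2\le k\le L$.

> **Definition 1.** A *masking rule* $m$ assigns to each score vector $s\in\mathbb R^L$ a $k$-element set $m(s)\subseteq[L]$. We require that $m$ is locally constant outside a Lebesgue-null set, and that it takes each of its values on a set of positive measure. The rule is *input-agnostic* if it is constant, and *input-dependent* otherwise.

Full attention ($k=L$), banded attention and block-local attention are input-agnostic. Top-$k$ attention with $k<L$ is input-dependent; we break its ties toward lower indices. So are top-$k$ selection of blocks by mean score and top-$k$ selection added to a fixed window. Define
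$$p(s)_j=\frac{e^{s_j}\,\mathbb 1\{j\in m(s)\}}{\sum_{i\in m(s)}e^{s_i}},\qquad J(s)=\operatorname{diag}p(s)-p(s)p(s)^\top .$$
Backpropagation uses $J(s)$ as the derivative of $p$ at $s$. We have
$$x^\top J(s)x'=\operatorname{Cov}_{j\sim p(s)}(x_j,x'_j),\qquad |x^\top J(s)x'|\le|x|\,|x'|. \tag{1}$$
Thus $J(s)$ is symmetric and positive semidefinite. Its range is $U_{m(s)}$, where $U_S$ is the $(k-1)$-dimensional space of vectors that are supported on $S$ and sum to zero.

**Attention head.** An example consists of a query $q\in\mathbb R^d$, tokens $X\in\mathbb R^{d\times L}$ and a label $y\in\mathbb R$. The *head* has parameters $\theta=(W,v)\in\mathbb R^{d\times d}\times\mathbb R^d$. It computes $s=X^\top Wq$ and $f=v^\top Xp(s)$, and has loss $\frac12(f-y)^2$. Backpropagation returns
$$g_W=(f-y)\,XJ(s)X^\top v\,q^\top,\qquad g_v=(f-y)\,Xp(s). \tag{2}$$

**Complete model.** The transformer of Ram et al. (2025) embeds the tokens and applies $\tau$ blocks
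$$\widetilde X=\mathsf{LN}\big(X+VX\,p(X^\top WX)\big),\qquad X\mapsto\mathsf{LN}\big(\widetilde X+\mathsf{MLP}(\widetilde X)\big),$$
where $p$, $\mathsf{LN}$ and $\mathsf{MLP}$ act on columns. A linear readout of the last token or of the token average follows. We assume that the activation is $C^2$, that $\mathsf{LN}$ has the usual positive constant under its square root, and that the loss is cross-entropy or squared error with bounded labels.

**Training.** Let $\mathcal L(\theta)$ be the average loss on a finite training set. The *backpropagation field* $G(\theta)$ is the average output of backpropagation. On a closed convex set $\Omega$, gradient descent (GD) is
$$\theta_{t+1}=\Pi_\Omega(\theta_t-\eta_tG(\theta_t)).$$
SGD replaces $G$ by its average over $B$ independently sampled examples. We write $\Omega_\square=\{|\theta|\le1\}$ and $\operatorname{res}(\theta,g)=\|\theta-\Pi_\Omega(\theta-g)\|$.

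> **Definition 2.** A point $\theta\in\Omega$ is *$\varepsilon$-stationary* if $\operatorname{res}(\theta,G(\theta))\le\varepsilon$. It is *weakly $\varepsilon$-stationary* if $\operatorname{res}(\theta,g)\le\varepsilon$ for some convex combination $g$ of values $G(\theta')$ with $\theta'\in\Omega$ and $\|\theta'-\theta\|\le\varepsilon$.

The weak notion is the analogue of Goldstein stationarity. It accepts points at which training merely chatters across a tie. We prove hardness for the weak notion and convergence for the strong one.

> **Definition 3.** For top-$k$ attention with sorted scores $s_{(1)}\ge\dots\ge s_{(L)}$, the *leakage* is
> $$\rho(s)=\frac{k\,e^{s_{(k+1)}}}{\sum_{j\le k}e^{s_{(j)}}}\in(0,1].$$

In terms of the dispersion $\delta=s_{(1)}-s_{(k)}$ and the separation $\Delta=s_{(k)}-s_{(k+1)}$,
$$e^{-\delta-\Delta}\le\rho(s)\le k\,e^{-\delta-\Delta}. \tag{3}$$

## 4 A Motivating Observation

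Suppose that two nearly identical keys with opposite values compete for the last place in the mask. One parameter can decide which key wins, while another receives almost all of the resulting update. The first parameter then steers the second and feels almost no reaction. Two such examples make the parameters chase each other.

> **Proposition 1.** Let $k\ge2$, $L\ge k+\lfloor k/2\rfloor$ and $\rho_0\in(0,1]$. For the top-$k$ head with $d=4$, there are two examples and a two-dimensional square $\Omega$ of parameters with the following properties.
>
> 1. Tokens have norm at most 3. Queries, labels and $v$ have norm 1.
> 2. Everywhere on $\Omega$, the leakage is at most $\rho_0$ and $\operatorname{res}(\theta,G(\theta))\ge4\cdot10^{-4}\rho_0$.
> 3. From any start, and for any positive steps with $\sum_t\eta_t=\infty$, the training accuracy of $\operatorname{sign}f$ under GD passes through 100%, 50%, 0%, 50% cyclically forever.

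The proof is in Appendix B. One might hope that a better selection rule, or a better optimizer, removes this behavior. We examine both possibilities next.

## 5 Theoretical Understanding

### 5.1 From Input Dependence to Arbitrary Dynamics

For an input-agnostic rule, $G=\nabla\mathcal L$. For every other rule, the two objects can be chosen independently (proof in Appendix C).

> **Theorem 1 (Universality).** Let $m$ be input-dependent. Let $\Lambda:[-1,1]^n\to\mathbb R$ and $F:[-1,1]^n\to\mathbb R^n$ be continuous, and let $\varepsilon>0$. There are a finite training set for the head with $d=n+2$, numbers $c>0$ and $c_0$, a vector $z$ formed by $n$ entries of $W$, and a box $\Sigma\subset\Omega_\square$ that does not restrict $z$, such that:
>
> 1. From every initialization, GD on $\Omega_\square$ with $\eta_t\in(0,1]$ and $\sum_t\eta_t=\infty$ enters $\Sigma$ after finitely many steps and never leaves it.
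> 2. For all $\theta\in\Sigma$,
> $$|\mathcal L(\theta)-c_0-c\Lambda(z)|\le c\varepsilon,\qquad |G_z(\theta)-cF(z)|\le c\varepsilon .$$

So after a transient, training is a perturbed projected Euler scheme for $\dot z=-F(z)$, whatever the loss looks like. For example, take $\Lambda(z)=\|z\|^2$. The choice $F=-\nabla\Lambda$ makes training climb out of the bowl, and other choices make it circle. A well-behaved loss surface is therefore not, by itself, evidence of convergence.

The proof starts from a rigidity argument. If $J$ were a true Jacobian, it would be the Hessian of a convex function and would have rank $k-1$ almost everywhere. Such a function curves in only one fixed set of directions, which forces the mask to be constant. Hence every input-dependent rule has nonzero curl after smoothing. We show that any nonzero curl generates all vector fields.

### 5.2 Role of the Mask in the Complexity of Training

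Fix a rule $m$, and hence $k$ and $L$. The problem $\mathsf{Stationary}(m)$ takes a rational training set for the head, a bound $R_0$ on its entries and an accuracy $\varepsilon$, with $R_0$ and $1/\varepsilon$ written in unary. It asks for a weakly $\varepsilon$-stationary point in $\Omega_\square$, together with the convex combination that certifies it. Our main result classifies this problem (proof in Appendix D.2).

> **Theorem 2 (Dichotomy).**
>
> (a) If $m$ is input-agnostic, GD finds an $\varepsilon$-stationary point in $\operatorname{poly}(d,R_0,1/\varepsilon)$ steps.
>
> (b) If $m$ is input-dependent, $\mathsf{Stationary}(m)$ is PPAD-hard, even with labels in $\{-1,0,1\}$ and token norms bounded by a constant that depends only on $m$. If $m$ is computable in polynomial time, the problem is PPAD-complete.

Thus training a head that keeps two keys out of three is as hard as computing a Nash equilibrium. No choice of schedule, momentum or preconditioner can give it a polynomial guarantee on all training sets, unless all of PPAD can be solved efficiently.

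For top-$k$ attention, neither the constraint nor a large dispersion is needed (proof in Appendix D.3).

> **Theorem 3 (Weight decay).** Fix $2\le k<L$. Consider the unconstrained top-$k$ head with the field $G(\theta)+\lambda\theta$. Finding a weakly $\varepsilon$-stationary point is PPAD-hard for tokens of norm at most 1 and inverse-polynomial $\lambda$ and $\varepsilon$. On the hard instances such points exist, and at each of them the scores of every example lie in an interval of length $1/100$.

### 5.3 Role of Leakage

We now give the guarantee that top-$k$ attention does have (proof in Appendix E). For each example, take the largest leakage over its queries and blocks. Let $\bar\rho(\theta)$ be the average of this quantity over the training set.

> **Theorem 4 (Convergence up to leakage).** Consider the head or the complete model with top-$k$ attention, and a compact convex $\Omega$. There is a constant $C$ such that SGD with batch size $B$ and step $\eta\le1/C$ satisfies
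> $$\frac1T\sum_{t<T}\mathbb E\operatorname{res}(\theta_t,G(\theta_t))^2\le C\Big(\frac1{\eta T}+\frac1B+\frac1T\sum_{t<T}\mathbb E\,\bar\rho(\theta_t)^2\Big).$$
> The constant depends on the widths, depth, activation, normalization and loss, and on norm bounds for single tokens, labels and weight matrices. It does not depend on $L$, $k$ or the number of examples. For the head, it does not depend on the norm of $W$.

Masks may change at every step, and the separation may be zero. The total softmax mass of the discarded keys may be close to 1, since only the first discarded key enters the bound.

Proposition 1 shows that the last term cannot be improved by more than a constant factor, for any $k$ and any level of leakage. By (3), dispersion and separation act through their *sum*, and a large sum is favorable. Table 1 collects the results.

| Attention | Backpropagation field | Reaching $\varepsilon$-stationarity |
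|---|---|---|
| Full or input-agnostic | Gradient of the loss | Polynomial time |
| Any input-dependent rule | Can be unrelated to the loss | PPAD-hard |
| Top-$k$ with leakage at most $\rho$ | Gradient of a surrogate, up to $O(\rho)$ | Polynomial for $\varepsilon\gg\rho$; can fail for $\varepsilon\ll\rho$ |

*Table 1: Convergence guarantees for the different forms of attention.*

## 6 Conclusion

The distinction between input-agnostic and input-dependent masks, identified empirically by Ram et al. (2025), is exactly the boundary between polynomial-time and PPAD-hard training. In the worst case, semantic focus lies on the hard side. Its observed speedups must therefore depend on properties of the data or of the trajectory. Small leakage is one property that restores convergence, and it can be measured during the forward pass.

# Appendix

## A Discussion of Limitations

1. The negative results are worst-case statements on constructed data. They do not contradict the experiments of Ram et al. (2025), and we do not study generalization.
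2. They are proved for one head with a merged query-key matrix and squared loss. Theorems 1 and 2 use a box constraint. Theorem 1 gives no bound on the size of the training set, and its scale $c$ may be small.
3. Definition 1 excludes randomized masks, masks of varying size and masks computed by a separate network.
4. Hardness concerns the rest points of backpropagation. It does not preclude methods that optimize a smoothed loss with corrected gradients.
5. Theorem 4 is informative only when the leakage is small, and its constant may grow rapidly with depth.

## B Proof of Proposition 1

Let $\gamma=3+\log(1/\rho_0)$ and $\xi=10^{-4}$. Both examples have query $e_1$ and label 1. Let $\Omega$ consist of the parameters with $v=e_4$, $We_1=(\gamma,z_1,z_2,0)$ for $z\in[-1,1]^2$, and all other columns of $W$ zero.

Each example has $\lceil k/2\rceil$ zero tokens and $\lfloor k/2\rfloor$ copies of each of two *twins*, with the $+$ copies listed first. The twins are $(-1,\pm\xi,1,\pm1)$ in example 1 and $(-1,-1,\pm\xi,\pm1)$ in example 2. Any remaining tokens equal $(-3,0,0,0)$.

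Twin scores lie in $[-\gamma-2,-\gamma+2]\subset(-3\gamma,0)$. So example $i$ selects the zero tokens and the copies of the twin with sign $\sigma_i=\operatorname{sign}z_i$, where $\operatorname{sign}0=1$. The leakage is at most $2e^{2-\gamma}\le\rho_0$.

Let $\pi_i$ be the total weight of the selected twins. The output is $f_i=\sigma_i\pi_i$, and
$$\tfrac12e^{-5}\rho_0\le\frac{\pi_i}{1-\pi_i}\le e^{-1}\rho_0 .$$
Hence $\pi_i<0.27$, and $\kappa_i=(1-f_i)\pi_i(1-\pi_i)$ lies in $[10^{-3}\rho_0,\rho_0]$. By (1) and (2),
$$-2G_z=\kappa_1(\xi,\sigma_1)+\kappa_2(-\sigma_2,\xi).$$
The coordinates of $-G_z$ therefore have signs $(-\sigma_2,\sigma_1)$ and moduli at least $4\cdot10^{-4}\rho_0$.

In each sign pattern, one coordinate moves away from zero and keeps its sign. The other moves toward the opposite sign and has room at least 1 to do so, which gives the residual bound. Since $\sum_t\eta_t=\infty$, that coordinate eventually changes sign. The patterns thus follow the cycle $(+,+),(-,+),(-,-),(+,-)$. Example $i$ is classified correctly exactly when $\sigma_i=1$. ∎

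## C Input Dependence to Arbitrary Dynamics: Technical Details

In C.1, C.2 and C.4, the rule $m$ is input-dependent.

### C.1 Rigidity

For a smooth, compactly supported probability density $\psi$ on $\mathbb R^L$, put
$$P(s)=\int p(s+t)\psi(t)\,dt,\qquad K(s)=\int J(s+t)\psi(t)\,dt .$$
These functions are smooth, and they and all their derivatives are bounded. The following argument is a convex relative of the cylinder theorem of Hartman and Nirenberg (1959).

**Lemma S1.** *For some $\psi$, the map $P$ is not constant and $K$ is not the Jacobian of any map.*

*Proof.* Take densities $\psi_i$ whose supports shrink to 0. Then $P_i\to p$ and $K_i\to J$ wherever $m$ is locally constant. Since $p$ differs at two such points, $P_i$ is nonconstant for large $i$.

Suppose that $K_i$ is a Jacobian for all large $i$. Being symmetric and positive semidefinite, it is then the Hessian of a convex function $\Phi_i$, which we normalize by $\Phi_i(0)=0$ and $\nabla\Phi_i(0)=0$. The Hessians are uniformly bounded. By Arzelà–Ascoli, a subsequence converges to a convex $\Phi$ with Lipschitz gradient and $\nabla^2\Phi=J$ almost everywhere.

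The rule takes two values $S\ne S'$ on sets of positive measure. Since $k\ge2$, we have $U_S\ne U_{S'}$. The direction space of the affine hull of $\nabla\Phi(\mathbb R^L)$ contains both, so its dimension is at least $k$. Choose $k+1$ affinely independent values $y_0,\dots,y_k$ of $\nabla\Phi$, and let $E$ be the $k$-dimensional span of their differences.

Fix $t\in\mathbb R^L$. By convexity, there is $C_t$ with
$$\Phi(t+x)\ge\max_j\langle\Pi_Ey_j,x\rangle-C_t\qquad(x\in E).$$
Let $y$ be interior to the simplex in $E$ with vertices $\Pi_Ey_j$. Then $\Phi(t+x)-\langle y,x\rangle$ is coercive on $E$, and its minimizer satisfies $\Pi_E\nabla\Phi(t+x)=y$. So the Lipschitz map $x\mapsto\Pi_E\nabla\Phi(t+x)$ from $E$ to $E$ has an image of positive measure.

By Fubini's theorem, for almost every $t$ this map has derivative $\Pi_EJ(t+x)|_E$ at almost every $x$. That derivative has rank at most $k-1$. The area formula then shows that the image has measure zero, a contradiction. ∎

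Fix such a $\psi$.

### C.2 Probes

A *probe* is a triple $(A,b,u)$ with $A\in\mathbb R^{n\times L}$ and $b,u\in\mathbb R^L$. An unindexed sum runs over a finite list of probes, and $s$ denotes a score vector attached to the probe in each term.

A list *realizes* a pair $(\Lambda,F)$ with accuracy $\varepsilon$ and margin $r>0$ if
$$\Big|\sum u^\top p(s)-\Lambda(z)\Big|\le\varepsilon,\qquad\Big|\sum AJ(s)u-F(z)\Big|\le\varepsilon$$
for all $z\in[-1,1]^n$ and all choices of scores with $|s-b-A^\top z|\le r$. A continuous pair is *realizable* if this is possible for every $\varepsilon>0$. Because of the margin, the probes can always be taken rational.

**Lemma S2.** *Every continuous pair is realizable.*

*Proof.* Realizable pairs form a linear space, since we can scale $u$ and concatenate lists. This space is closed under uniform limits. It is therefore closed under differentiating a smooth family of pairs in a parameter, a device we take from Leshno et al. (1993). We also use the standard fact that powers of linear forms span all polynomials.

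*Step 1: smoothing.* We show that, for every probe, the pair
$$\big(u^\top P(b+A^\top z),\ AK(b+A^\top z)u\big) \tag{4}$$
is realizable. Cover the support of $\psi$ by grid cells of side $h$. For a cell with center $t$ and $\psi$-mass $\psi_t$, take the probe $(A,b+t,\psi_tu)$. Use the margin $r=h$.

Let $O_h(s)$ be the oscillation of $(p,J)$ on the open $|\cdot|$-ball of radius $3h$ about $s$. Both errors are at most a constant times
$$\int\psi(t)\,O_h(b+A^\top z+t)\,dt\le(\max\psi)\int_YO_h,$$
where $Y$ is a bounded set independent of $z$ and $h$. The functions $O_h$ are uniformly bounded and tend to zero almost everywhere. So the errors tend to zero, uniformly in $z$.

*Step 2: losses and gradient fields separately.* For $\alpha,b,u\in\mathbb R^L$, put
$$g(t)=u^\top P(b+t\alpha),\qquad\kappa(t)=\alpha^\top K(b+t\alpha)u .$$
Let $a\in\mathbb R^n$ and $x=\langle a,z\rangle$. With $A=\xi a\alpha^\top$, the pair (4) is $(g(\xi x),\,\xi\kappa(\xi x)a)$. Differentiating $j\ge1$ times at $\xi=0$ realizes
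$$\big(g^{(j)}(0)\,x^j,\ \kappa^{(j-1)}(0)\,\nabla_zx^j\big).$$

We claim that the vectors $(g^{(j)}(0),\kappa^{(j-1)}(0))$ span $\mathbb R^2$ as $\alpha,b,u$ vary. Otherwise there is $(\nu_1,\nu_2)\ne0$ with $\nu_1g^{(j)}(0)=\nu_2\kappa^{(j-1)}(0)$ for all $\alpha,b,u$. Shifting $b$ gives the same identity at every $t$. Thus $\nu_1g'-\nu_2\kappa$ is a bounded polynomial, hence constant.

Suppose $\alpha$ has distinct entries. As $t\to\infty$, the softmax on any selected set concentrates on one index, so $\kappa(t)\to0$. The constant is then the limit of $\nu_1g'$, and it is zero because $g$ is bounded. Such $\alpha$ are dense, so $\nu_1DP=\nu_2K$ everywhere. If $\nu_2=0$, then $P$ is constant. Otherwise $K$ is a Jacobian. Both contradict Lemma S1, which proves the claim.

It follows that $(x^j,0)$ and $(0,\nabla_zx^j)$ are realizable. The pair $(1,0)$ is realized by $A=0$ and $u=(1,\dots,1)$. By density of polynomials, we obtain $(\Lambda,0)$ for every continuous $\Lambda$ and $(0,\nabla\Phi)$ for every smooth $\Phi$. From now on we may discard the loss component of any realizable pair.

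*Step 3: all fields.* Since $K$ is symmetric and is not a Jacobian, some field $Ku$ has nonzero curl. So there are $i\ne i'$ and $b$ such that
$$h_1(x,y)=\big(K(b+xe_i+ye_{i'})u\big)_i,\qquad h_2(x,y)=\big(K(b+xe_i+ye_{i'})u\big)_{i'}$$
have a curl $\chi=\partial_xh_2-\partial_yh_1$ that is not identically zero. By Green's theorem, the integral of $\chi$ over a disc is at most a constant times the radius. Hence $\chi$ is not constant. After moving $b$, and exchanging $i$ and $i'$ if necessary, we may assume that $\chi(\cdot,0)$ is not constant.

Let $g_1$ be an antiderivative of $\partial_yh_1(\cdot,0)$, and let $g_2=h_2(\cdot,0)-g_1$. Then $g_2'=\chi(\cdot,0)$ is bounded and nonconstant, so $g_2$ is not a polynomial.

Take $a,a'\in\mathbb R^n$ and $x_0\in\mathbb R$, and put $x=x_0+\langle a,z\rangle$ and $y=\langle a',z\rangle$. Apply (4) with $A=ae_i^\top+\xi a'e_{i'}^\top$ and offset $b+x_0e_i$. The field is $h_1(x,\xi y)a+\xi h_2(x,\xi y)a'$. Its derivative at $\xi=0$ is
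$$y\,g_1'(x)\,a+h_2(x,0)\,a'=\nabla_z\big(y\,g_1(x)\big)+g_2(x)\,a'.$$
By Step 2, the field $g_2(x_0+\langle a,z\rangle)a'$ is realizable.

For each $j\ge0$, choose $x_0$ with $g_2^{(j)}(x_0)\ne0$. Replace $a$ by $\xi a$ and differentiate $j$ times at $\xi=0$. This realizes $\langle a,z\rangle^ja'$. These fields span all polynomial fields, which are dense. ∎

### C.3 From Probes to Training Sets

This construction applies to any rule. Let $d=n+2$, and index coordinates by $0,1,\dots,n,*$. All queries equal $e_0$. Write $We_0=(w_0,z,w_*)$ and $v^\circ=e_*$.

Take $N\ge1$ probes whose entries have modulus at most $R\ge1$. Let $\zeta\in(0,1]$ and $M=\lceil16NdR^2/\zeta^2\rceil$. The training set contains:

- for each probe, one example with label $-1$ whose token matrix stacks $b^\top$, $A$ and $\zeta u^\top$;
- for each coordinate $i$, $M$ *pinning* examples with all tokens equal to $e_i$ and label $v_i^\circ$.

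A probe example has scores $s=w_0b+A^\top z+\zeta w_*u$. Put
$$\mu=\frac M{N+dM},\qquad c=\frac\zeta{N+dM},\qquad c_1=\frac N{2(N+dM)},\qquad\varepsilon_\zeta=12Nd^2R^3\zeta .$$
Note that $\mu\le1$ and $c\le\mu\zeta^2/16$.

**Lemma S3.** *The field $G$ vanishes on all columns of $W$ other than $We_0$. For all $\theta$,*
$$|G_v-\mu(v-v^\circ)|\le\mu\zeta^2(1+|v|)/16. \tag{5}$$
*If $|v-v^\circ|\le\zeta^2$, then*
$$\Big|\tfrac1c\big(G_{w_0},\,G_z,\,G_{w_*},\,\mathcal L-c_1\big)-\Big(\sum b^\top J(s)u,\ \sum AJ(s)u,\ 0,\ \sum u^\top p(s)\Big)\Big|\le\varepsilon_\zeta. \tag{6}$$

*Proof.* The first statement follows from (2). A pinning example has $f=v_i$, $g_W=0$ and $g_v=(v_i-v_i^\circ)e_i$. A probe example has $|g_v|\le dR^2(1+|v|)$. This gives (5).

Now let $|v-v^\circ|\le\zeta^2$. For a probe example, $|X^\top v-\zeta u|\le dR\zeta^2$, and so $|f|\le|X^\top v|\le2dR\zeta$. A row $x^\top$ of $X$ produces the gradient entry $(1+f)x^\top JX^\top v$. By (1), this is within $5d^2R^3\zeta^2$ of $\zeta x^\top Ju$. For the last row, $|\zeta x^\top Ju|\le R^2\zeta^2$.

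The loss of a probe example is within $3d^2R^2\zeta^2$ of $\frac12+\zeta u^\top p(s)$. The pinning losses total at most $Md\zeta^4/2\le9Nd^2R^2\zeta^2$. Summing over examples and dividing by $\zeta$ gives (6). ∎

We also need a way to hold $w_0$ at 1. Fix $\alpha\in\mathbb R^L$ with distinct entries. Since $k\ge2$, there is $\sigma_0>0$ with $\alpha^\top J(s)\alpha\ge\sigma_0$ whenever $|s|\le2|\alpha|$. Given a list, its *push probe* is $(0,\alpha,-H\alpha)$, where $H$ is the least integer with $H\sigma_0\ge2+\sum|b|\,|u|$.

The push probe has scores $(w_0-\zeta Hw_*)\alpha$. Append it to the list, and suppose that $\zeta H\le1$ and $\varepsilon_\zeta\le1$. Then (1) and (6) give
$$G_{w_0}(\theta)\le-c\qquad\text{for }\theta\in\Omega_\square\text{ with }|v-v^\circ|\le\zeta^2. \tag{7}$$

### C.4 Proof of Theorem 1

By Lemma S2, realize $(\Lambda,F)$ with accuracy $\varepsilon/3$ and some margin $r$. Append a push probe, choosing $\alpha$ at a point where $m$ is locally constant. Take $\zeta$ so small that $\varepsilon_\zeta\le\min(1,\varepsilon/3)$, $\zeta H\le1$, $\zeta R\le r$, and
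$$H\,\big|\alpha^\top p((1+t)\alpha)-\alpha^\top p(\alpha)\big|\le\varepsilon/3\qquad\text{for }|t|\le\zeta H.$$
Let $\Sigma=\{\theta\in\Omega_\square:\ w_0=1,\ |v-v^\circ|\le\zeta^2\}$.

Projection onto $\Omega_\square$ clips each coordinate. So (5) gives
$$|v_{t+1}-v^\circ|\le(1-\eta_t\mu)\,|v_t-v^\circ|+\eta_t\mu\zeta^2/8 .$$
Thus $|v_t-v^\circ|\le\zeta^2$ from some step onward. By (7), $w_0$ then increases to 1 in finitely many steps and stays there. This proves part 1.

On $\Sigma$, the scores of the original probes are within $\zeta R\le r$ of $b+A^\top z$. The push probe contributes nothing to $\sum AJu$. Part 2 follows from (6), with $c_0=c_1-cH\alpha^\top p(\alpha)$. ∎

## D Complexity of Training: Technical Details

### D.1 A Threshold Problem

An instance of Pure-Circuit has nodes $[n]$ and a set of gates, each on distinct nodes. Every node is the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to these rules:

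- NOT: an input in $\{0,1\}$ forces the opposite output.
- NOR: two inputs 0 force the output 1, and any input 1 forces the output 0.
- PURIFY: at least one of the two outputs is in $\{0,1\}$, and an input in $\{0,1\}$ is copied to both.

Finding a solution is PPAD-complete, even when every node is the input of exactly one gate (Deligkas et al., 2022, Corollary 2.3).

Give each node $i$ an affine function $\varphi_i$ of the inputs $a,a'$ of the gate that outputs it. Use $-z_a$ for NOT and $-z_a-z_{a'}-1$ for NOR. Use $z_a+\frac12$ and $z_a-\frac12$ for the two outputs of PURIFY. Each variable occurs in at most two of these functions, and $z_i$ does not occur in $\varphi_i$.

**Lemma S4.** *It is PPAD-hard to find $z$ with $|z|\le\frac32$ such that, for all $i$,*
$$\varphi_i(z)\ge\tfrac14\ \Rightarrow\ z_i\ge\tfrac34,\qquad\varphi_i(z)\le-\tfrac14\ \Rightarrow\ z_i\le-\tfrac34. \tag{8}$$

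*Proof.* Decode $z_i\ge\frac34$ as 1, $z_i\le-\frac34$ as 0, and anything else as $\bot$. The NOT rule is immediate. For NOR, two inputs 0 give $\varphi_i\ge\frac12$, and an input 1 gives $\varphi_i\le-\frac34+\frac32-1=-\frac14$. For PURIFY, an input with $|z_a|\ge\frac34$ gives both functions its sign and modulus at least $\frac14$. For any input, one of the two functions has modulus at least $\frac12$. ∎

### D.2 Proof of Theorem 2

**Part (a).** Here $G=\nabla\mathcal L$. On $\Omega_\square$, the loss and the norm of its Hessian are at most some $C=\operatorname{poly}(d,R_0)\ge1$. With $\eta=1/C$, each step $h$ decreases $\mathcal L$ by at least $\|h\|^2/(2\eta)$.

For $\theta\in\Omega$, the ratio $\|\theta-\Pi_\Omega(\theta-\eta g)\|/\eta$ is nonincreasing in $\eta>0$ (Calamai and Moré, 1987). Hence
$$\operatorname{res}(\theta,g)\le\|\theta-\Pi_\Omega(\theta-\eta g)\|/\eta\qquad(0<\eta\le1). \tag{9}$$
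So some iterate among the first $\lceil2C^2/\varepsilon^2\rceil$ is $\varepsilon$-stationary.

**Part (b): the reduction.** Let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put
$$F_i(z)=z_i-\operatorname{clip}(4\varphi_i(z)).$$
The field $F$ is 9-Lipschitz for $|\cdot|$. Each summand $F_ie_i$ involves at most three coordinates and has one of four fixed forms.

By Lemma S2, fix a rational list for each form that realizes it with accuracy $1/100$ and a common rational margin $r\le1$. These four lists depend only on $m$. For each node, take a copy of the appropriate list and pad its matrices $A$ with zero rows. Each coordinate is involved in at most three copies. So the combined list satisfies
$$\Big|\sum AJ(s)u-F(z)\Big|\le\tfrac3{100}\quad\text{whenever all }|s-b-A^\top z|\le r. \tag{10}$$

Append a push probe with $\alpha=(1,\dots,L)$. Then $N$, $H$ and $R$ are $O(n)$, and $R\ge H$. Choose $\zeta$ and $\varepsilon$, both reciprocals of polynomially bounded integers, with
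$$\varepsilon_\zeta\le\tfrac1{100},\qquad\zeta R\le\tfrac r2,\qquad\varepsilon\le\frac{c\zeta^2r}{100R}.$$
The training set of C.3 can be built in polynomial time. Each token has at most five nonzero entries, all bounded in terms of $m$.

**Part (b): correctness.** Let $\theta$ be weakly $\varepsilon$-stationary, with $g$ a convex combination of values $G(\theta')$. We use a simple fact about clipping. If $x,x^*\in[-1,1]$ and $\gamma$ has the sign of $x-x^*$, then
$$|x-\operatorname{clip}(x-\gamma)|\ge\min(|x-x^*|,|\gamma|). \tag{11}$$

First, (5) shows that the $v$-component of $g$ is within $\mu\zeta^2/8+\mu\varepsilon\le\mu\zeta^2/4$ of $\mu(v-v^\circ)$. If $|v_i-v_i^\circ|>\zeta^2/2$ for some $i$, then (11) gives a residual of at least $\mu\zeta^2/4>\varepsilon$. So $|v-v^\circ|\le\zeta^2/2$, and (6) and (7) apply at every $\theta'$.

Second, (7) gives $g_{w_0}\le-c$. By (11), $1-w_0\le\varepsilon$. At each $\theta'$, the scores of the node probes are therefore within $2\varepsilon R+\zeta R\le r$ of $b+A^\top z'$.

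Third, (6) and (10) now give
$$|g_z/c-F(z)|\le\tfrac4{100}+9\varepsilon\le\tfrac18 .$$
If $|F_i(z)|>\frac14$, then (11) with $x^*=\operatorname{clip}(4\varphi_i(z))$ gives a residual of at least $c/8>\varepsilon$. Hence $|F(z)|\le\frac14$. This implies (8), and Lemma S4 proves hardness.

**Part (b): membership.** Finding an approximate fixed point of a polynomial-time computable self-map of a box, with polynomially bounded Lipschitz constant, is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010).

Take the Kuhn triangulation of a grid in $\Omega_\square$ with inverse-polynomial mesh and simplices of diameter at most $\varepsilon$. At each vertex, use a deterministic rational approximation of $G$ with Euclidean error at most $\varepsilon/2$. Let $\widehat G$ be the piecewise linear interpolant.

The map $\theta\mapsto\Pi_{\Omega_\square}(\theta-\widehat G(\theta))$ meets the conditions above. Any point that it moves by at most $\varepsilon/2$ is weakly $\varepsilon$-stationary, certified by the vertices of a simplex containing the point. ∎

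### D.3 Proof of Theorem 3

Implicit constants depend only on $k$ and $L$. Write $\varphi_i(z)=\varphi_i(0)+\langle a_i,z\rangle$. For parameters $H\ge1$ and $\beta>0$, put
$$\widehat\varphi_i=\varphi_i(0)\,w_0/H+\langle a_i,z\rangle .$$

**Construction.** Node $i$ gets one probe. We specify each token $j$ by the linear form $w_0b_j+(A^\top z)_j$ and the value $u_j$.

| Tokens | Linear form | Value |
|---|---|---|
| $k-1$ zero tokens | $0$ | $0$ |
| two twins | $\beta(z_i-w_0\pm\widehat\varphi_i/100)$ | $\mp k^2/((k-1)\beta)$ |
| $L-k-1$ others | $-2\beta w_0$ | $0$ |

With $\alpha=(1,\dots,L)$, add the *anchor* probe $\big(0,\ \beta\alpha,\ -12H\alpha/((k^2-1)\beta)\big)$.

The factor $\beta$ cancels in (1). So there is an integer $C_0\ge1$, independent of $H$ and $\beta$, such that for all scores:

- the node probes contribute at most $C_0n$ in modulus to $\sum b^\top Ju$;
- they contribute at most $C_0$ to each coordinate of $\sum AJu$;
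- the anchor contributes at most $C_0H$ to $\sum b^\top Ju$.

Set $H=100(C_0n+2)$ and $\beta=1/(C_1H^2)$, with $C_1$ a sufficiently large integer constant. Build the training set of C.3, with $1/\zeta$ a polynomially bounded integer such that $\varepsilon_\zeta\le1/100$ and $\zeta R\le\beta/10^4$. Put $\lambda=c$ and $\varepsilon=c\zeta^2/100$. All tokens have norm at most 1.

**Locating a stationary point.** Let $\theta$ be weakly $\varepsilon$-stationary, with nearby points $\theta'$, and let $D=|v-v^\circ|$. Using (5), $c\le\mu\zeta^2/16$ and $|v'|\le2+D$, we get
$$D\le\varepsilon/\mu+\varepsilon+\zeta^2(5+2D)/16 .$$
Hence $D\le\zeta^2/2$, and (6) applies at each $\theta'$. Dividing the stationarity condition by $c$ shows that

$(\star)$ the vector $(w_0,z,w_*)$ is within $0.03$ of a convex combination of the vectors $-\big(\sum b^\top Ju,\ \sum AJu,\ 0\big)$ evaluated at the points $\theta'$.

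In particular, $|w_*'|\le1$, $|z'|\le C_0+1\le H/100$ and $|w_0'|=O(H)$ at each $\theta'$, and likewise at $\theta$. So all probe scores are $O(\beta H)$, and every selected weight is $(1+O(\beta H))/k$. Each pinning example has equal scores. This proves the statement about the range of the scores.

The anchor's score vector is a multiple of $\alpha$, so it selects $k$ consecutive indices. Their variance under uniform weights is $(k^2-1)/12$. The anchor therefore contributes $-H+O(\beta H^2)$ to $\sum b^\top Ju$. For large $C_1$, $(\star)$ gives
$$|w_0'-H|\le C_0n+2=H/100 .$$

**Decoding.** At each $\theta'$, the twins now have scores in $(-1.1\beta H,-0.9\beta H)$. The last group of tokens has scores at most $-1.98\beta H$. So node probe $i$ selects its zero tokens and exactly one twin, whose sign we call $\sigma_i(\theta')$. By (1), its contribution to $-\sum AJu$ is
$$(1+O(\beta H))\,\big(\sigma_i(\theta')\,e_i+a_i/100\big).$$

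Each coordinate occurs in at most two of the vectors $a_i$, with coefficient $\pm1$. For large $C_1$, $(\star)$ thus places $z_i$ within $0.07$ of a convex combination of the signs $\sigma_i(\theta')$. In particular $|z|\le\frac32$.

Suppose $\varphi_i(z)\ge\frac14$. Then $\widehat\varphi_i\ge\frac15$ at every $\theta'$. The $+$ twin leads by at least $2\beta/500-2\zeta R>0$, so every $\sigma_i(\theta')$ equals 1 and $z_i\ge0.93$. The case $\varphi_i(z)\le-\frac14$ is symmetric. Hence (8) holds, and Lemma S4 proves hardness.

**Existence.** Consider the box $|v-v^\circ|\le\zeta^2/2$, $|W|\le C_0(n+H)+2$. By (5), (6) and the bounds above, the normal component of $G(\theta)+c\theta$ points strictly outward in a neighborhood of each face. Averaging this field over sufficiently small balls gives a continuous field with the same property. That field has a zero by the Poincaré–Miranda theorem. Each average lies in the closed convex hull of nearby values, so the zero is weakly $\varepsilon$-stationary. ∎

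## E Role of Leakage: Technical Details

### E.1 A Continuous Surrogate

For the analysis only, we subtract the weight of the first discarded key. Bricken et al. (2023) use a similar subtraction for top-$k$ activations. Define
$$\tilde p(s)_j=\frac{(e^{s_j}-e^{s_{(k+1)}})_+}{\sum_{i\le k}e^{s_{(i)}}}=p(s)_j-\frac{\rho(s)}k\,\mathbb 1\{j\in m(s)\}.$$
Both $\tilde p$ and $\rho$ are continuous. Moreover $\|\tilde p\|_1\le1$ and $\|\tilde p-p\|_1=\rho$.

**Lemma S5.** *Let $s,s',s''\in\mathbb R^L$ and $D=\max(|s'-s|,|s''-s|)$. Then*
$$\|\tilde p(s')-p(s)\|_1\le\rho(s)+3|s'-s|,$$
$$\|\tilde p(s'')-\tilde p(s')-J(s)(s''-s')\|_1\le\big(8\rho(s)+19D\big)\,|s''-s'|.$$

*Proof.* Any segment splits into finitely many pieces on which the order of the scores is constant. On such a piece, let $j^+$ be the index ranked $k+1$, and let $h$ be the direction of the segment.

The derivative of $\rho$ is $\rho\,(h_{j^+}-p^\top h)$, which has modulus at most $2\rho|h|$. So the derivative of $\tilde p$ is within $2\rho|h|$ of $Jh$ in $\ell_1$. By (1), $\|Jh\|_1\le|h|$. Hence $\rho$ is 2-Lipschitz and $\tilde p$ is 3-Lipschitz, which gives the first bound.

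For $t$ on the segment from $s'$ to $s''$, it follows that
$$\rho(t)\le\rho(s)+2D,\qquad\|p(t)-p(s)\|_1\le2\rho(s)+5D .$$
The formula for $J$ gives $\|(J(t)-J(s))h\|_1\le3\|p(t)-p(s)\|_1|h|$. So the derivative of $\tilde p$ at $t$ is within $(8\rho(s)+19D)|h|$ of $J(s)h$. Integrating with $h=s''-s'$ gives the second bound. ∎

### E.2 Proof of Theorem 4

Constants have the dependencies listed in the theorem. The *surrogate network* uses $\tilde p$ in place of every $p$. Its training loss $\widetilde{\mathcal L}$ is bounded on $\Omega$ by a constant.

**One example.** Let $\theta$ and $\theta+h$ lie in $\Omega$, with $\|h\|\le1$. Let $\varrho\le1$ be the largest leakage of the example at $\theta$. Measure token matrices by their largest column norm, scores by $|\cdot|$, and attention matrices by their largest column $\ell_1$ norm.

For each intermediate quantity, consider four objects:

- $a$, its value in the top-$k$ network at $\theta$;
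- $\dot a$, its derivative along $h$ with the masks held fixed;
- $a'$ and $a''$, its values in the surrogate network at $\theta$ and $\theta+h$.

We prove by induction through the network that
$$\|a'-a\|\le C\varrho,\qquad\|\dot a\|\le C\|h\|,\qquad\|a''-a'-\dot a\|\le C(\varrho+\|h\|)\|h\|, \tag{12}$$
in the norms just specified. These bounds hold for the parameters and the inputs. They also imply $\|a''-a'\|=O(\|h\|)$.

Apart from the attention weights, each operation $\Psi$ is a token-wise $C^2$ map, a score map $(X,W)\mapsto X^\top WX$, an averaging map $(X,p)\mapsto Xp$, the readout or the loss. In these norms its inputs lie in a bounded ball, because $p$ and $\tilde p$ have $\ell_1$ norm at most 1. On that ball, its first two derivatives are bounded independently of $L$ and $k$. The first two bounds in (12) pass through $\Psi$ directly. The third follows from
$$\Psi(a'')-\Psi(a')-D\Psi(a)\dot a=\int_0^1\big[D\Psi(a'+t(a''-a'))-D\Psi(a)\big](a''-a')\,dt+D\Psi(a)(a''-a'-\dot a).$$

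For the attention weights, (12) follows from Lemma S5 and $\|Jx\|_1\le|x|$, applied to each column. For the head, the scores are linear in $W$ and Lemma S5 needs no bound on them. So no bound on $W$ is used in that case.

**Descent.** The bound on $\dot a$ holds for every direction $h$, so each per-example backpropagation gradient has bounded norm. Apply (12) to the loss and average over the training set. For some $C_2\ge1$ that also bounds those gradients,
$$\widetilde{\mathcal L}(\theta+h)\le\widetilde{\mathcal L}(\theta)+\langle G(\theta),h\rangle+C_2\big(\bar\rho(\theta)+\|h\|\big)\|h\|.$$

The rest follows the usual analysis of projected SGD (Ghadimi et al., 2016). Let $\eta\le1/(4C_2)$, and let $\hat g_t$ be the batch gradient. Put $h_t=\theta_{t+1}-\theta_t$ and $\nu_t=\|\hat g_t-G(\theta_t)\|$. Then $\|h_t\|\le1$ and $\mathbb E\nu_t^2\le C_2^2/B$.

The projection satisfies $\langle\hat g_t,h_t\rangle\le-\|h_t\|^2/\eta$. With Young's inequality, this gives
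$$\widetilde{\mathcal L}(\theta_{t+1})-\widetilde{\mathcal L}(\theta_t)\le-\frac{\|h_t\|^2}{2\eta}+\eta\big(\nu_t+C_2\bar\rho(\theta_t)\big)^2 .$$
Sum over $t<T$, take expectations, and use the boundedness of $\widetilde{\mathcal L}$. We obtain
$$\frac1T\sum_{t<T}\mathbb E\frac{\|h_t\|^2}{\eta^2}\le C\Big(\frac1{\eta T}+\frac1B+\frac1T\sum_{t<T}\mathbb E\,\bar\rho(\theta_t)^2\Big).$$
Finally, (9) and the nonexpansiveness of the projection give $\operatorname{res}(\theta_t,G(\theta_t))\le\|h_t\|/\eta+\nu_t$. This completes the proof. ∎
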